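# COMPLEMENTARITY AND NONDEGENERACY IN SEMIDEFINITE PROGRAMS WITH RANDOM SIGN CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nondegeneracy and strict complementarity are known to hold for all semidefinite programs outside a set of measure zero. This gives no information about data drawn from a finite set. It is shown that one random bit per constraint entry is enough in the following setting. The constraint matrices are symmetric $n\times n$ matrices with independent random signs. Their number, as a fraction of $n(n+1)/2$, is bounded away from 0 and 1. The cost matrix and the primal point defining the right-hand side are fixed positive definite matrices of bounded condition number. Then, with probability at least $1-\exp(-n^c)$ for large $n$, the primal and dual optimal solutions are unique, nondegenerate and strictly complementary. The same holds for every fixed bounded symmetric entry distribution of positive variance. Polynomial bounds in probability are obtained for the complementarity margin and for the sensitivity of the solution.

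## 1. Genericity and Discrete Data

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, $N=n(n+1)/2$ for its dimension, and $Z\bullet X=\operatorname{tr}ZX$. Given $C,D,A_1,\dots,A_m\in\mathcal S^n$, put $b_k=A_k\bullet D$ and consider the dual pair

$$\min\{C\bullet X:\ A_k\bullet X=b_k\ (1\le k\le m),\ X\succeq0\},\tag{1}$$

$$\max\{b^Ty:\ \textstyle\sum_k y_kA_k+Z=C,\ Z\succeq0\}.\tag{2}$$

When $C,D\succ0$, both problems are strictly feasible, and a feasible pair is optimal exactly when $XZ=0$. An optimal pair is *strictly complementary* if $X+Z\succ0$. The point $X$ is *primal nondegenerate* if $(\sum\theta_kA_k)X=0$ forces $\theta=0$. The point $(y,Z)$ is *dual nondegenerate* if the only $Y\in\mathcal S^n$ with $YZ=0$ and all $A_k\bullet Y=0$ is $Y=0$.

Alizadeh, Haeberly and Overton proved that these three properties fail only on a set of data of measure zero [AHO97, Theorems 8 and 9; we use the numbering of the 1996 preprint]. Pataki and Tunçel [PT01] treated general cones. Later work keeps the $A_k$ fixed and perturbs only $b$ and $C$ [DL11, DIL16, DJS17]. Ranks of solutions have been studied for Gaussian and orthogonally invariant data [AB15, EH27].

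A theorem that excludes a null set may exclude every program with integer data. For discrete data, Ding and Udell [DU21] verify strict complementarity in certain recovery problems, where the optimal solution is a known planted matrix. Tang and Lim [TL26] show that randomizing $O(\log n)$ bits of each constraint entry of an arbitrary rational instance makes an ill-posed *feasibility* problem unlikely. Their entries take polynomially many values, and their theorem does not concern complementarity. We know of no earlier result on nondegeneracy or strict complementarity for independent sign constraints without a planted optimum. The corresponding step for linear equations, from generic matrices to matrices with two-valued entries, is Komlós's theorem [Kom67].

Fix $0<\alpha<1/2$, $\kappa\ge1$, and a bounded symmetric random variable $\xi$ of variance one, for example a random sign.

**Assumption 1.** We have $\alpha N\le m\le(1-\alpha)N$. The matrices $C,D$ are deterministic, with $I\preceq C\preceq\kappa I$ and $I\preceq D\preceq\kappa I$.

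**Assumption 2.** The entries of $A_1,\dots,A_m$ on and above the diagonal are independent copies of $\xi$.

**Theorem 1.** *Under Assumptions 1 and 2 there are $c,K>0$, depending only on $\alpha$, $\kappa$ and the law of $\xi$, with the following property. For $n\ge K$ and $0<\gamma<1$, with probability at least*
$$1-n^K\sqrt\gamma-\exp(-n^c),$$

1. *problems (1) and (2) have unique optimal solutions $X$ and $(y,Z)$, and these are primal and dual nondegenerate;*
2. *$X+Z\succeq\gamma I$;*
3. *$(X,y)$ is a smooth function of $(b,C)$ near the given data, and its derivative at these data has norm at most $1/\gamma$.*

*In particular, uniqueness, nondegeneracy at the optimum and strict complementarity hold with probability at least $1-\exp(-n^c)$.*

Thus no absolute continuity is needed, and $C$ and $D$ need not be generic. One may take $C=D=I$, so that all data are integers. Some exceptional probability is unavoidable, since two sign matrices coincide with probability $2^{-N}$. The theorem concerns the optimal solutions under Assumption 1. We make no claim about the other feasible points, which the almost-everywhere statement of [AHO97] also covers.

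The proof adds to $(b,C)$ an auxiliary noise smaller than any power of $1/n$. The main step is to show that the law of the perturbed solution nevertheless varies with $(b,C)$ only on a polynomial scale. The noise may therefore be enlarged to polynomial size, where a volume argument applies (Section 2). The smoothness is proved in Section 5. It requires that the solution have no large coordinates (Section 3) and no arithmetic structure (Section 4). Section 6 removes the noise.

## 2. Complementarity and Monotonicity

Throughout, $n$ is large. The letters $c,K$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Kb$. An event is *likely* if it has probability at least $1-\exp(-n^c)$. Standard concentration inequalities and Sudakov's inequality can be found in [Ver18].

Give primal matrices, such as $X$ and $D$, the coordinates $(X_{ii},\,2X_{ij})_{i<j}$. Give dual matrices, such as $Z$, $C$ and $A_k$, the coordinates $(Z_{ii},\,Z_{ij})_{i<j}$. Then $Z\bullet X$ is the dot product $Z\cdot X$, and the $A_k$ are the rows of an $m\times N$ matrix $A$ with independent entries. The norms $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms of the coordinates, and $\|\cdot\|$ is the operator norm. With probability $1-e^{-cN}$ [RV09],

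$$cn|y|\le|A^Ty|\le K_0n|y|\quad\text{for all }y.\tag{3}$$

We choose $K_0$ so that $\mathbb P(\|A\|>K_0n)\le e^{-N}$.

We use Minty's parametrization [Min62]. For $w=(W,y)\in\mathbb R^q$, where $q=N+m$ and $W$ has primal coordinates, write $W=X-Z$ with $X,Z\succeq0$ and $XZ=0$. Put $z(w)=(X,y)$ and $\operatorname{gap}(w)=\lambda_{\min}(X+Z)$. For $t=(t_1,t_2)\in\Theta^2$, where $\Theta=[1-n^{-3},1+n^{-3}]$, define

$$F_t(w)=\big(n(t_2C-Z)-A^Ty,\ \ A(X-t_1D)\big).$$

Then $F_t(w)=(u',u'')$ is the optimality system for $(X,y/n,Z)$ with data $(t_1b+u'',\,t_2C-u'/n)$. When $u'$ and $u''$ vanish, changing $t$ merely rescales the solutions. Direct calculation gives

$$(F_t(w)-F_t(\tilde w))\cdot(z(w)-z(\tilde w))=n(Z\cdot\tilde X+\tilde Z\cdot X)\ge0.\tag{4}$$

For $\mathcal I\subset\{1,\dots,q\}$, obtain $F_t^{\mathcal I}$ from $F_t$ by replacing its components in $\mathcal I$ with those of $z$. For nonsingular $W$, let $P_{\mathcal I}(A,w)$ be its Jacobian determinant. This does not depend on $t$.

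**Lemma 1.** *(a) $P_{\mathcal I}$ is a nonnegative polynomial in $A$. Its degree in the entries of any $k$ rows, or any $k$ columns, is at most $2k$.*

*(b) For Borel $\mathcal W$ and $f\ge0$,*
$$\int_{\mathcal W}P_{\mathcal I}\,f(F^{\mathcal I}_t(w))\,dw=\int_{F_t^{\mathcal I}(\mathcal W)}f.$$

*(c) Where $P_\emptyset>0$, the matrix $M=z'(F_t')^{-1}$ satisfies $\|M\|\le\sum_{|\mathcal I|\le2}P_{\mathcal I}/P_\emptyset$.*

*Proof.* (a) Let $\lambda_i$ and $\omega_j$ be the positive eigenvalues of $X$ and $Z$. The derivative $\Omega$ of $W\mapsto X$ is self-adjoint for the trace inner product. Its eigenvalues are $1$, $0$ and $\lambda_i/(\lambda_i+\omega_j)$, and it has an eigenbasis determined by that of $W$. In orthonormal coordinates,
$$F_t'=\begin{bmatrix}n(I-\Omega)&-A^T\\A\Omega&0\end{bmatrix},\qquad z'=\begin{bmatrix}\Omega&0\\0&I\end{bmatrix}.$$
The degree bound follows. Replace $\Omega$ by $(1-s)\Omega+sI$. Then $F_t'=Jz'$ with $J+J^T\succeq0$, so $P_{\mathcal I}=\det J_{\mathcal I^c\mathcal I^c}\det z'\ge0$. Now let $s\downarrow0$.

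(b) If two points lie in one fiber of $F_t^{\mathcal I}$, then (4) vanishes. Hence $X\tilde Z=\tilde XZ=0$, and $X,Z$ are affine on the segment between the points. The fibers are therefore convex. By the area formula almost every fiber is countable, hence has at most one point, and the same formula gives (b).

(c) By (4), the symmetric part $M_+$ of $M$ is positive semidefinite. Also $\det M_{\mathcal I\mathcal I}=P_{\mathcal I}/P_\emptyset$. Let $e_k$ be the sum of the principal minors of order $k$. Then $\|M_+\|_F\le e_1$ and
$$2e_2=e_1^2-\|M_+\|_F^2+\|M-M_+\|_F^2.$$
Thus $\|M\|\le e_1+\sqrt{2e_2}\le1+e_1+e_2$. □

A nonsingular $W$ is determined by $\mathcal U=\operatorname{range}X$ and the positive definite forms $X$ on $\mathcal U$ and $Z$ on $\mathcal U^\perp$. For each signature, Weyl's integration formula gives

$$dW=\text{const}\cdot\Delta\;d\mathcal U\,dX\,dZ,\qquad\Delta=\prod_{i,j}(\lambda_i+\omega_j).\tag{5}$$

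The next lemma is a shifting argument of the kind familiar from smoothed analysis.

**Lemma 2.** *Fix $A$ and $t$. Let $u$ be uniform in a cube of side $2\sigma$ contained in the range of $F_t$. With probability at least $1-n^6\gamma/\sigma$, the equation $F_t(w)=u$ has a solution with $\operatorname{gap}(w)\ge\gamma$.*

*Proof.* In an eigenbasis of $\Omega$, the Schur complement and Cauchy–Binet formulas give
$$P_\emptyset=\text{const}\sum_{|B|=m}(\det A_B)^2\prod_{e\in B}\Omega_e\prod_{e\notin B}(1-\Omega_e).$$
For fixed eigenvectors of $W$, therefore, $P_\emptyset\Delta$ is a polynomial in the $\lambda_i,\omega_j$ with nonnegative coefficients. The map $T(W,y)=(W+\gamma\operatorname{sign}W,y)$ increases all these eigenvalues and preserves $d\mathcal U\,dX\,dZ\,dy$. By (5) and Lemma 1(b),
$$\operatorname{vol}F_t(T\mathcal W)\ge\operatorname{vol}F_t(\mathcal W).$$
Also $|F_t(Tw)-F_t(w)|\le n^3\gamma$. Take for $\mathcal W$ the preimage of the concentric cube of side $2(\sigma-n^3\gamma)$, omitting singular $W$. □

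**Lemma 3.** *Let $0<\gamma<1$. Suppose that $|w|\le n$, $\operatorname{gap}(w)\ge\gamma$, $P_\emptyset>0$, $\|M\|\le1/\gamma$ and $|F_t(w)|\le n^{-K}\gamma^5$, with $K$ sufficiently large. Then the three conclusions of Theorem 1 hold with $\gamma/n^2$ in place of $\gamma$.*

*Proof.* The differential of $Z$ is determined by those of $F_t$ and $y$, so $\|(F_t')^{-1}\|\le Kn/\gamma$. The contour integral representation of $X$ as a function of $W$ bounds $F_t''$ by $n^K\gamma^{-3}$ within distance $\gamma/2$ of $w$. By the Newton–Kantorovich theorem, $F_t$ has a zero in this ball at which $\|(F_t')^{-1}\|\le Kn/\gamma$.

This zero is isolated and the zero set is convex, so it is the only zero. Its gap is at least $\gamma/2$. Rescaling by $t$ gives uniqueness and conclusion 2, and the inverse function theorem gives conclusion 3. Unique strictly complementary solutions are nondegenerate [AHO97, Theorem 5]. □

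## 3. Delocalization

Let $G$ be a standard Gaussian vector in $\mathbb R^N$, independent of $A$ and regarded as a dual matrix. Put $\psi(x)=\sqrt m\,|x|-G\cdot x$. We need the following consequence of the universality theorem of Oymak and Tropp [OT18, Theorem 9.1], which extends Gordon's Gaussian comparison.

**Theorem 2.** *Let $A$ be $m\times N$ with $m\le N$ and with independent, symmetric, uniformly bounded entries of variance one. There is $c>0$ such that, for large $N$ and each nonempty closed subset $T$ of the unit ball, the following hold with probability at least $1-\exp(-N^c)$. First, $\min_T|Ax|\ge\mathbb E\min_T\psi-N^{1/2-c}$. Second, if $T$ is convex, $\min_T|Ax|\le(\mathbb E\min_T\psi)_++N^{1/2-c}$.*

Fix $\delta=n^{-c_0}$ with $0<c_0\le1/100$ sufficiently small, and put $\tau=\delta^5$. By Theorem 2 and Gaussian concentration, for any fixed closed $T$ of radius $O(\sqrt n)$ about the origin it is likely that

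$$\min_T|Ax|\ge\min_T\psi-\tau^3n^{3/2},\tag{6}$$

$$\min_T|Ax|\le(\min_T\psi)_++\tau^3n^{3/2}\quad\text{if $T$ is convex}.\tag{7}$$

The same holds when one row of $A$ is deleted.

We also use *tensorization* [RV08, Lemma 2.2]. If $\zeta_1,\dots,\zeta_k$ are independent and $\mathbb P(|\zeta_i|\le r)\le Lr$ for all $r\ge r_0$, then $\mathbb P(|\zeta|\le r\sqrt k)\le(KLr)^k$ for $r\ge r_0$.

**Definition 1.** For a large constant $K_1$, let $\mathcal G$ be the set of $w$ such that
$$|w|\le K_1\sqrt n,\qquad |y|\ge\sqrt n/K_1,\qquad |X|_\infty,\ |y|_\infty\le K_1\tau\sqrt n,$$
and each of $\operatorname{tr}X$, $C\cdot(D-X)$ and $(C-Z)\cdot D$ is at least $n/K_1$.

**Lemma 4.** *It is likely that every $w$ with $|F_{(1,1)}(w)|\le1$ belongs to $\mathcal G$.*

*Proof.* Let $\mathcal K=\{x:D+x\succeq0\}$.

*Step 1: an auxiliary problem.* It is likely that $\|G\|\le3\sqrt n$, that $|G|^2=(1+o(1))N$, and that the dot products of $G$ with the coordinate vectors of $C,D,I$ are at most $n$ in absolute value. Let $G'$ be the primal matrix with the same coordinates as $G$. For small constants $c_1,c_2$, the point $x_0=c_1(G'/\sqrt n-c_2I)$ satisfies
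$$x_0\in\mathcal K,\qquad \psi(x_0)\le-cn^{3/2},\qquad C\cdot x_0\le-cn.$$
If $x\in\mathcal K$ and $C\cdot x\le n$, then $\operatorname{tr}(D+x)\le Kn$, so $|G\cdot x|\le Kn^{3/2}$. Fix a constant $R$ such that $\psi(x)\ge n^{3/2}$ for all such $x$ with $|x|\ge(R-1)\sqrt n$.

Let $x_*$ minimize $C\cdot x$ over $\mathcal K\cap\{\psi\le0\}$, with value $\ell_*$, and put $X_*=D+x_*$. Then
$$-\kappa^2n\le\ell_*\le-cn,\qquad c\sqrt n\le|x_*|\le(R-1)\sqrt n.$$
From $\sqrt m|x_*|\le G\cdot x_*\le3\sqrt n\operatorname{tr}X_*+n$ we get $\operatorname{tr}X_*\ge cn$.

There is a Lagrange multiplier $\mu\ge0$ such that $\Lambda(x)=C\cdot x+\mu\psi(x)$ attains its minimum $\ell_*$ over $\mathcal K$ at $x_*$. Evaluating $\Lambda$ at $x_0$ and at $-D$ shows that $\mu\asymp n^{-1/2}$. The dual matrix $Z_*=\nabla\Lambda(x_*)$ is
$$Z_*=C+\mu\Big(\frac{\sqrt m}{|x_*|}(2x_*-\operatorname{Diag}x_*)-G\Big),$$
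where Diag denotes the diagonal part. It satisfies $Z_*\succeq0$ and $Z_*X_*=0$. Its quadratic form vanishes at a top eigenvector of $X_*$, which gives
$$\|X_*\|\le2\kappa+\|G\|\,|x_*|/\sqrt m\le K.$$
By homogeneity of $\Lambda$,

$$\Lambda(x)-\ell_*=Z_*\cdot(D+x)+\mu\sqrt m\,\big(|x|-x\cdot x_*/|x_*|\big).\tag{8}$$

If $|x|\le R\sqrt n$ and $|x|_\infty\ge\tau\sqrt n$, then $x$ has distance at least $\tau\sqrt n-K$ from the line spanned by $x_*$. For such $x\in\mathcal K$, (8) gives

$$\Lambda(x)\ge\ell_*+c\tau^2n.\tag{9}$$

*Step 2: test sets.* Let $\Pi$ be the spectral projector of $X_*$ for the eigenvalues above a small constant. It has rank at least $cn$ and is independent of $A$. Regard $E_k=\Pi A_k\Pi/\sqrt n$ as a primal matrix. By the usual norm bound and the Hoeffding and Hanson–Wright inequalities, it is likely that for all $k$
$$\|E_k\|\le K,\quad|A_k\cdot x_*|\le n,\quad|C\cdot E_k|\le\sqrt n,\quad A_k\cdot E_k\ge cn^{3/2}.$$
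For a suitable constant $K'$, the points $x'=x_*\pm K'\tau E_k$ therefore satisfy
$$x'\in\mathcal K,\quad |x'|\le R\sqrt n,\quad \pm A_k\cdot x'\ge\tau n^{3/2},\quad |C\cdot x'-\ell_*|\le\sqrt n.$$
Since $Z_*\cdot E_k=0$, (8) gives $\Lambda(x')\le\ell_*+K\tau^2n$. Hence

$$\psi(x')\le K\tau^2n^{3/2}.\tag{10}$$

For integers $|\ell|\le2\kappa^2n$, put $T(\ell)=\{x\in\mathcal K:|x|\le R\sqrt n,\ C\cdot x\le\ell\}$. Apply (6) and (7) to these sets and to their subsets defined by $|x|=R\sqrt n$ or by $|x|_\infty\ge\tau\sqrt n$. Conditionally on $A_k$, and with row $k$ deleted, apply (7) also to $T(\ell)\cap\{\pm A_k\cdot x\ge\tau n^{3/2}\}$. Empty sets are omitted. There are polynomially many sets, so it is likely that all these inequalities and (3) hold.

*Step 3: the original problem.* Let $F_{(1,1)}(w)=(u',u'')$ have norm at most 1, and put $x=X-D$. For $x'\in\mathcal K$,

$$0\le nZ\cdot(D+x')=(nC-u')\cdot(x'-x)-y\cdot Ax'+y\cdot u''.\tag{11}$$

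At $x'=0$ this gives $|C\cdot x+Z\cdot D|\le(|x|+|y|)/n$. By (3), $|y|\le K(1+|C-Z|)$. It follows that $\operatorname{tr}X+\operatorname{tr}Z\le Kn$, that $|x|+|y|\le Kn$, and that $C\cdot x+Z\cdot D=O(1)$. Thus (11) implies

$$C\cdot x+y\cdot Ax'/n\le C\cdot x'+K\qquad(x'\in\mathcal K,\ |x'|\le R\sqrt n).\tag{12}$$

If $|x|\ge R\sqrt n$, then shrinking $x$ to norm $R\sqrt n$ gives a point of $T(n)$ that contradicts (6) and the choice of $R$. So $x\in T(\lceil C\cdot x\rceil)$. By (6) this set contains a point with $\psi\le2\tau^3n^{3/2}$, whence
$$\ell_*\le C\cdot x+K\tau^3n.$$
By (7) and (10), for each $k$ there is $x'\in T(\lceil\ell_*+\sqrt n\rceil)$ with
$$y\cdot Ax'\ge\tau n^{3/2}|y_k|-K\tau^2n^{3/2}|y|.$$
Substituting in (12) yields

$$|y|_\infty\le K\tau(|y|+\sqrt n).\tag{13}$$

Suppose $|y|\ge\sqrt n/\rho$ for a small constant $\rho$. Then $e=y/|y|$ has $|e|_\infty\le K\tau$, and $A^Te$ has nuclear norm at most $K\rho n^{3/2}$. By Sudakov's inequality, this nuclear ball is covered by $K^N$ Euclidean balls of radius $\rho n$. The unit vectors with $|e|_\infty\le K\tau$ contain a $\rho$-net of size $(3/\rho)^m$. For each net point and each center, the Berry–Esseen theorem and tensorization bound by $(K\rho)^N$ the probability that $A^Te$ lies within $K\rho n$ of the center. The total is $K^N\rho^{N-m}\le e^{-N}$ for small $\rho$. We may therefore assume $|y|\le K\sqrt n$, and hence $|Z|\le K\sqrt n$.

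Now (7) for $T(\lceil\ell_*\rceil)$, together with (12), gives $C\cdot x\le\ell_*+K\tau^3n$. If $|x|_\infty\ge\tau\sqrt n$, then (6) would supply a point violating (9). So $|x|_\infty<\tau\sqrt n$. Finally,
$$-C\cdot x\ge cn,\qquad (C-Z)\cdot D+O(1)=C\cdot X\ge C\cdot X_*-K\tau^3n\ge cn.$$
These bounds, (3) and (13) give the remaining conditions of Definition 1. □

## 4. Resonance and Small Ball Probabilities

The following notion is a variant of the least common denominator of Rudelson and Vershynin [RV08], and Lemma 6 adapts their net argument. Write $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$. Let $0<\eta<1/2$ be a small constant, to be fixed in Lemma 6 in terms of $\alpha$ and $K_1$, and put
$$\varepsilon=\exp(-\delta^{-\eta}).$$

**Definition 2.** A vector $v$ of length $m$ or $N$ is *flat* if $|v|\asymp\sqrt n$ and $|v|_\infty\le\delta^4\sqrt n$. It is *resonant at $s$* if $\langle sv_j\rangle\le\delta$ for all but at most $\eta N$ indices $j$. Let $S(v)$ be the least $s\ge\sqrt n$ at which $v$ is resonant.

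For $w\in\mathcal G$, the vectors $y$ and $X-t_1D$, $t_1\in\Theta$, are flat. Let $S(w)$ be the minimum of $S$ over these vectors, and put
$$\mathcal E=\{w\in\mathcal G:S(w)\ge\varepsilon^{-2}\}.$$
Below, $a$ denotes a vector of independent copies of $\xi$.

**Lemma 5.** *Let $v$ be flat, $2\sqrt n\le S\le\min(S(v),\varepsilon^{-2})$, and $\delta^3\le p\le1/3$. There are disjoint index sets $B_0,B_1,B_2$, with $|B_i|\le2pN$ and $|v_{B_i}|^2\asymp pn$, that have the following property. If $B$ contains all but at most two elements of some $B_i$, then:*

*(a) $a\cdot v_B$ lies in any given interval of length $r\ge1/S$ with probability at most $Kr/|v_B|$;*

*(b) if $S=\varepsilon^{-2}$ and $K'$ is constant, it lies in any given subinterval of $[-K'|v_B|,K'|v_B|]$ of length $r\in[\varepsilon^{3/2},1]$ with probability at least $c(K')\,r/|v_B|$.*

*Proof.* Put $\mathcal D_B(s)=\sum_{j\in B}\langle sv_j\rangle^2$, and omit the subscript for the full sum. Let $s_0=c_1\delta^{-4}n^{-1/2}$ with $c_1$ small. For $\sqrt n\le s<S$ we have $\mathcal D(s)\ge\eta\delta^2N$. For $s_0\le s<\sqrt n$, use $\mathcal D(ls)\le l^2\mathcal D(s)$ with $l=\lceil\sqrt n/s\rceil$. In both cases $\mathcal D(s)\ge c\delta^{-6}$.

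Assign each index independently to at most one of the $B_i$, with probability $p$ for each. Apply Chernoff's inequality to the sizes, to the squared norms, and to $\mathcal D_{B_i}$ on a grid of mesh $n^{-2}$. The grid has $\exp(O(\delta^{-\eta}))$ points. Hence some assignment has the stated sizes and norms and satisfies $\mathcal D_{B_i}\ge c\delta^{-3}$ on $[s_0,S)$.

Let $\sigma=|v_B|$ and $\chi(s)=\mathbb E e^{2\pi is\,a\cdot v_B}$. An independent copy $\xi'$ satisfies $|\xi-\xi'|\ge1$ with positive probability. Therefore
$$|\chi(s)|\le\exp\big(-c\,\mathbb E\,\mathcal D_B(s(\xi-\xi'))\big)\le\exp(-c\delta^{-3})\qquad(s_0\le|s|\le cS).$$
For $|s|\le s_0$, Taylor expansion gives $|\chi(s)|\le e^{-c\sigma^2s^2}$. Since $|v|_\infty=o(\sigma)$, the central limit theorem now yields
$$\int_{|s|\le cS}|\chi(s)-e^{-2\pi^2\sigma^2s^2}|\,ds=o(1/\sigma).$$

The indicator of an interval of length $r$ has a majorant and a minorant with integrals $3r/2$ and $r/2$, whose Fourier transforms are supported in $[-2/r,2/r]$. These are Selberg's functions [Vaa85]. If $r\ge K/S$, their expectations at $a\cdot v_B$ differ by $o(r/\sigma)$ from those at a centered Gaussian of variance $\sigma^2$. This proves (b), and it proves (a) after lengthening the interval by a constant factor. □

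**Lemma 6.** *For fixed $t\in\Theta^2$ and $u\in\mathbb R^q$, the probability that $F_t(w)=u$ for some $w\in\mathcal G\setminus\mathcal E$ is at most $e^{-cN}$.*

*Proof.* It suffices to consider each of the sets
$$\Sigma=\{w\in\mathcal G:S\le S(w)<2S\},\qquad S=2^i\sqrt n<\varepsilon^{-2}.$$
Put $\rho=\delta n/S\le\delta\sqrt n$, and let $\Sigma'$ be the $\rho$-neighborhood of $\Sigma$. On $\Sigma'$ we have $\operatorname{tr}X\ge cn$ and $|X|\le K\sqrt n$, so $X$ has rank $r\ge cn$. Fix $\eta$ so that $m$ and $r(r+1)/2$ are both at least $3\eta N$.

We first bound the volume of $\Sigma'$. At each of its points,

$$\operatorname{dist}(sv_J,\mathbb Z^J)\le K\delta n\tag{14}$$

for some $s\in[S,2S]$, some $J$ omitting at most $\eta N$ indices, and either $v=y$ or $v=X-t'D$ with $t'\in\Theta$. We may restrict $s$ and $t'$ to grids of mesh $1/n$ and $1/(nS)$. This leaves at most $K^N$ choices. Fix one, and let $\Sigma''$ be the corresponding part of $\Sigma'$.

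Let $\Gamma$ be a standard Gaussian in a subspace $\mathcal H$ of dimension at least $3\eta N$. For matrices we use the trace inner product here. For every $v_0$,

$$\mathbb P\big(|\Gamma|\le Kn,\ \operatorname{dist}((v_0-\Gamma)_J,\mathbb Z^J)\le K\delta n\big)\le K^N\delta^{2\eta N}.\tag{15}$$

Indeed, only $K^N$ lattice points are within reach. For each of them, condition on the component of $\Gamma$ orthogonal to $\mathcal H\cap\mathbb R^J$. The remaining component has dimension at least $2\eta N$ and must fall in a ball of radius $K\delta n$.

In the case $v=X-t'D$, fix $\mathcal U$ in (5). Let $\Pi$ be the projector onto $\mathcal U$, and let $\mathcal H$ consist of the symmetric matrices with range in $\mathcal U$. With probability at least $1/2$ we have $\|\Gamma\|\le K\sqrt n$. On this event the translation
$$X\mapsto X+(\Gamma+K\sqrt n\,\Pi)/s$$
does not decrease $\Delta$, and it keeps $w$ in a ball of radius $K\sqrt n$. By (14) and (15), any given point lies in the translate of $\Sigma''$ with probability at most $K^N\delta^{2\eta N}$. In the case $v=y$, use $y\mapsto y+\Gamma/s$ with $\mathcal H=\mathbb R^m$. Fubini's theorem gives
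$$\operatorname{vol}\Sigma'\le K^N\delta^{2\eta N}\operatorname{vol}\{|w|\le\sqrt n\}.$$
Consequently a maximal $\rho$-separated subset of $\Sigma$ has at most $K^N\delta^{2\eta N}(\sqrt n/\rho)^q$ points.

If $\|A\|\le K_0n$ and $\Sigma$ contains a solution, then one of these points satisfies $|F_t(w)-u|\le Kn\rho$. Fix a point $w$ of this subset, and put $p=\delta^\eta$ and $x=X-t_1D$. There is a set $B$ of at most $2pN$ rows such that each of $a\cdot y_B$ and $a\cdot x$ lies in any interval of length $r\ge\rho$ with probability at most $Kr/\sqrt{pn}$. For $S\ge2\sqrt n$ this is Lemma 5(a). For $S=\sqrt n$ it follows from the Berry–Esseen theorem, with $B$ indexing the $\lceil pN\rceil$ largest values of $|y_k|$.

Expose the rows outside $B$ and use their $m-|B|$ primal equations. Then expose the rows in $B$ and use the $N$ dual equations. Tensorization gives
$$\mathbb P(|F_t(w)-u|\le Kn\rho)\le(K\rho/\sqrt{pn})^{q-|B|}.$$
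Since $(\sqrt n/\rho)^{|B|}\le\varepsilon^{-4pN}=e^{4N}$, the sum over all the points is at most $K^N\delta^{2\eta N}p^{-N}=(K\delta^\eta)^N$. □

## 5. Smoothness

Let $g$ be the density of a sum of $N$ independent variables uniform on $[-\varepsilon/n,\varepsilon/n]$. It is even and log-concave, with variance $\asymp\varepsilon^2$. Hence $g\le K/\varepsilon$, and $g\ge c/\varepsilon$ on $[-c\varepsilon,c\varepsilon]$. It is supported in $[-n\varepsilon,n\varepsilon]$, and

$$|\hat g(\theta)|\le\min\{1,(2\pi\varepsilon|\theta|/n)^{-N}\}.\tag{16}$$

The next lemma concerns a block $B$ of rows. It says that even when $y_B^TA_B$ is prescribed to accuracy $\varepsilon$, the Fourier transform of the law of $A_Bx$ is very small away from the line through $y_B$.

**Lemma 7.** *Let $x,y$ be flat, with $S(x),S(y)\ge\varepsilon^{-2}$. Let $B$ contain the three sets given by Lemma 5 for $y$, with $p=\delta^3$ and $S=\varepsilon^{-2}$. Let $l\in B$ maximize $|y_l|$. Let $J$ omit at most $\eta N/2$ indices of $x$. For $j\in J$, let $|s_j|\le K'|y_B|$, and let $\mu_j$ be the law of $a\in\mathbb R^B$ reweighted in proportion to $g(s_j-y_B\cdot a)$. If*

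$$|\theta|_\infty\le n/\varepsilon\quad\text{and}\quad|\theta_k-\theta_ly_k/y_l|>n^4\ \text{ for some }k\in B,\tag{17}$$

*then the numbers $\chi_j=\mathbb E_{\mu_j}e^{2\pi ix_j\theta\cdot a}$ satisfy $\prod_{j\in J}|\chi_j|\le\exp(-c\delta^2N)$.*

*Proof.* Remove $k,l$ from $B_0,B_1,B_2$. Put $\sigma=\sqrt{\delta^3n}$, $r=c_1\varepsilon$ with $c_1$ small, and $L=\lceil\sigma/r\rceil$. Let $T$ be one of
$$B_1\cup B_2,\qquad B_1\cup\{k\},\qquad B_1\cup\{l\}.$$
For independent unweighted vectors $a,a'\in\mathbb R^T$, consider the event
$$\mathcal O=\{|y_T\cdot a|\le20\sigma,\ \ |y_T\cdot(a-a')|\le2r\}.$$

*Step 1: resampling.* Sample from $\mu_j$, and resample the coordinates in $T$ conditionally on the others. Relative to the law of $(a,a')$, the resulting pair has density
$$\frac1{p_B(s_j)}\,\mathbb E_Y\frac{g(Y-y_T\cdot a)\,g(Y-y_T\cdot a')}{p_T(Y)}.$$
Here $Y=s_j-y_{B\setminus T}\cdot a_{B\setminus T}$ has its unweighted law, $p_T(s)=\mathbb Eg(s-y_T\cdot a)$, and $p_B$ is defined likewise.

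Lemma 5(a) and the unimodality of $g$ give $p_T\le K/\sigma$ and $p_B\le K/|y_B|$. Since $B_0\subset B\setminus T$, we have $|y_{B\setminus T}|\asymp|y_B|$. On $\mathcal O$, Lemma 5(b) therefore gives
$$\mathbb P_Y(|Y-y_T\cdot a|\le r)\ge c\varepsilon/|y_B|.$$
So the density is at least $cL$ on $\mathcal O$. By the conditional Jensen inequality,
$$1-|\chi_j|^2\ge cL\;\mathbb E\big[\mathbf 1_{\mathcal O}\langle x_j\,\theta_T\cdot(a-a')\rangle^2\big].$$
For $\sqrt n\le|s|<\varepsilon^{-2}$ we have $\sum_{j\in J}\langle sx_j\rangle^2\ge\eta\delta^2N/2$. Also $|\theta_T\cdot(a-a')|\le Kn^3/\varepsilon<\varepsilon^{-2}$. The lemma thus follows unless, for all three choices of $T$,

$$\mathbb P\big(\mathcal O,\ |\theta_T\cdot(a-a')|\ge\sqrt n\big)\le c_2/L,\tag{18}$$

where $c_2$ is a constant that we may take as small as we wish. We show that (18) contradicts (17). The argument combines the self-correction idea of [BLR93] with the stability of additive functions [Hye41].

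*Step 2: approximate additivity.* For $e=1,2$ and integers $|i|\le7L$, independently draw $a\in\mathbb R^{B_e}$ conditioned on $y_{B_e}\cdot a\in[ir,(i+1)r)$, and set $f_e(i)=\theta_{B_e}\cdot a$. Each conditioning event has probability at least $c/L$ by Lemma 5(b).

Apply (18) with $T=B_1\cup B_2$. Among the triples with $|i|,|i'|\le5L$ and $|h|\le2L$, the expected number for which
$$|f_1(i+h)-f_1(i)-f_2(i'+h)+f_2(i')|\ge\sqrt n$$
is at most $Kc_2L^3$.

Next apply (18) with $T=B_1\cup\{k\}$, and condition on $a_k,a_k'$. Since $\mathbb P(|a_k'-a_k|\ge1)\ge c$, there are a number $1\le|z_k|\le K$ and a nonzero integer $h_k$ with $|h_k-z_ky_k/r|\le1$ such that
$$|f_1(i+h_k)-f_1(i)-z_k\theta_k|\ge\sqrt n$$
for an expected number of at most $Kc_2L$ indices $|i|\le5L$. Flatness gives $|h_k|\le L$. The same statements hold for $l$. By Markov's inequality, we can fix $f_1,f_2$ satisfying all three bounds with a larger $K$.

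Call $(h,\beta)$ *good* if $|f_1(i+h)-f_1(i)-\beta|\le\sqrt n$ for all but $L/10$ indices $|i|\le5L$. For small $c_2$, the pairs $(h_k,z_k\theta_k)$ and $(h_l,z_l\theta_l)$ are good. Moreover all but $L/10$ integers $|h|\le2L$ occur in good pairs, as one sees by choosing the best $i'$ for each $h$.

Every $|h|\le L$ can therefore be written as $h'+h''$, with $|h'|\le L$ and with good pairs $(h',\beta')$ and $(h'',\beta'')$. Put $\beta(h)=\beta'+\beta''$. Then
$$|f_1(i+h)-f_1(i)-\beta(h)|\le2\sqrt n$$
for all but $L/5$ indices $|i|\le4L$. Choosing $|i|\le3L$ outside the relevant exceptional sets gives
$$|\beta(h+\tilde h)-\beta(h)-\beta(\tilde h)|\le6\sqrt n\qquad(|h|,|\tilde h|,|h+\tilde h|\le L).$$
In the same way $|\beta(h_k)-z_k\theta_k|\le3\sqrt n$, and likewise for $l$.

*Step 3: linearity.* Let $\lambda=\beta(L)/L$. Then $|\lambda|\le Kn^3$, because $L\ge1/\varepsilon$. Suppose $|\beta(h)-\lambda h|$ attains its maximum $\beta_*$ over $0\le h\le L$ at $h$. One of $h$ and $L-h$ is at most $L/2$, and the deviation there is at least $\beta_*-6\sqrt n$. Doubling this argument gives $\beta_*\ge2\beta_*-18\sqrt n$.

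Thus $\beta(h)=\lambda h+O(\sqrt n)$ for $0\le h\le L$, and by approximate additivity also for $-L\le h\le0$. It follows that
$$\theta_k=\lambda y_k/r+O(n^3),\qquad\theta_l=\lambda y_l/r+O(n^3).$$
Since $|y_k|\le|y_l|$, this contradicts (17). □

Lemma 7 leaves one direction uncontrolled, as it must, because $y\cdot Ax=A^Ty\cdot x$. The scale parameters supply that direction. Let $t_1,t_2$ be independent of each other and of $A$, each distributed as 1 plus a sum of $N$ independent variables uniform on $[-n^{-5},n^{-5}]$. Their density is supported in $\Theta$, and its $i$th derivative has $L^1$ norm at most $n^{5i}$ for $i<N$.

Put $\varphi(u)=\prod_{i\le q}g(u_i)$. For a deterministic Borel set $\mathcal W\subset\mathcal E$ and $|\mathcal I|\le2$, define the Kac–Rice integral
$$H(u)=H_{\mathcal I,\mathcal W}(u)=\mathbb E_{A,t}\int_{\mathcal W}P_{\mathcal I}(A,w)\,\varphi(F_t(w)-u)\,dw.$$
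The essential feature of the next bound is that it does not involve $1/\varepsilon$.

**Lemma 8.** *Let $d=\lceil\delta^3N\rceil$. For $|u|_\infty\le n^{-2}$ and every coordinate $k$, we have $|\partial_k^dH(u)|\le n^{Kd}$.*

*Proof.* Write $P=P_{\mathcal I}$. Call the first $N$ factors of $\varphi(F_t-u)$ *dual* and the other $m$ *primal*. Suppose first that $k$ is a primal coordinate, and fix $w\in\mathcal E$.

*Step 1: reduction to directions orthogonal to $y$.* The dual factors do not depend on $t_1$. Where their product is nonzero, $y\cdot b=A^Ty\cdot D$ lies within $n^3\varepsilon$ of
$$\beta_0=(n(t_2C-Z)-u')\cdot D\ge cn^2.$$
Elsewhere the integrand and its primal derivatives vanish. Choose $l$ with $|y_l|=|y|_\infty$, and put $V_i=\partial_i-(y_i/y_l)\partial_l$. Then
$$\partial_k=V_k+\frac{y_k}{y\cdot b}\Big(\sum_ib_i\partial_i-\sum_ib_iV_i\Big).$$
On $\varphi(F_t-u)$, the operator $\sum b_i\partial_i$ acts as differentiation in $t_1$, up to sign. Expand the $d$th power and integrate by parts in $t_1$. At the cost of a factor $n^{Kd}$, it remains to bound, for fixed $t$, expressions of the form

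$$\mathbb E_A\big[P\,R\,(V\varphi)(F_t(w)-u)\big].\tag{19}$$

Here $V$ is a product of at most $d$ operators $V_i$. The coefficient $R$ is a product of at most $d$ numbers $b_i$ and at most $d$ factors $y_k/(y\cdot b)$.

Replace the negative power of $y\cdot b$ by its Taylor polynomial of degree $10d$ at $\beta_0$. This gives a polynomial $\tilde R$ in $A$ of degree at most $11d$. Wherever the dual factors are nonzero,

$$|\tilde R|\le n^{Kd},\qquad|R-\tilde R|\le n^{Kd}\varepsilon^{10d}.\tag{20}$$

Let $B$ consist of $l$, the indices occurring in $V$, and the three sets required by Lemma 7. Then $|B|\le8d$. Factor $\varphi=\varphi_B\varphi^B$, where $\varphi_B$ is the product of the primal factors indexed by $B$, and put $\Psi=V\varphi_B$. By (16),

$$\|\Psi\|_\infty\le\|\hat\Psi\|_1\le(Kn/\varepsilon)^{9d},\qquad\int_{|\theta|_\infty>n/\varepsilon}|\hat\Psi|\le(Kn/\varepsilon)^{9d}(2\pi)^{-N}\le1.\tag{21}$$

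Here and below we use $d\log(n/\varepsilon)=O(\delta^{3-\eta}N)=o(\delta^2N)$. We claim that the absolute value of (19) is at most

$$n^{Kd}\,\mathbb E_A\Big[P\,\varphi^B(F_t(w)-u)\big(1+\varepsilon^{-9d}\mathbf 1_{\|A\|>K_0n}\big)\Big].\tag{22}$$

By (20) and (21), it suffices to prove this with $\tilde R$ in place of $R$.

*Step 2: proof of (22).* Condition on the rows outside $B$, and let $a_j\in\mathbb R^B$ be the columns of the remaining block. The dual factors have the form $g(s_j-y_B\cdot a_j)$, and the other factors of $\varphi^B$ are constant. Unless $\varphi^B$ vanishes almost surely, reweighting by it gives a product probability measure $\mu=\bigotimes_j\mu_j$.

Suppose $|s_j|>K'|y_B|$ for more than $\eta N/4$ indices, where $K'$ is a large constant. Then $\sum_j(y_B\cdot a_j)^2>K_0^2n^2|y_B|^2$ almost surely under $\mu$, so $\|A\|>K_0n$. The bound on $\|\Psi\|_\infty$ accounts for this case in (22).

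Otherwise put $x=X-t_1D$ and $Y=P\tilde R$. Since $P\ge0$, we have $\mathbb E_\mu|Y|\le n^{Kd}\mathbb E_\mu P$. By Fourier inversion it is enough to show that

$$\int|\hat\Psi(\theta)|\,\Big|\mathbb E_\mu\Big[Y\prod_je^{2\pi ix_j\theta\cdot a_j}\Big]\Big|\,d\theta\le n^{Kd}\,\mathbb E_\mu|Y|.\tag{23}$$

The region $|\theta|_\infty>n/\varepsilon$ is covered by (21). The part of its complement where all $|\theta_i-\theta_ly_i/y_l|\le n^4$ has volume at most $(2n/\varepsilon)(2n^4)^{8d}\le n^{Kd}$, and there $|\hat\Psi|\le(2\pi n^4)^d$.

In the remaining region (17) holds. By Lemma 1(a), $Y$ has degree at most $27d$ in the $a_j$. Its Hoeffding decomposition under $\mu$ is therefore
$$Y=\sum_{|T|\le27d}Y_T,\qquad Y_T=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\,\mathbb E_\mu[Y\mid a_j,\ j\in T'].$$
Each $Y_T$ depends only on the columns in $T$, and $\mathbb E_\mu|Y_T|\le2^{|T|}\mathbb E_\mu|Y|$. Apply Lemma 7 to the indices $j\notin T$ with $|s_j|\le K'|y_B|$. This is permitted because $27d\le\eta N/4$. By independence, the inner expectation in (23) has absolute value at most $n^{Kd}e^{-c\delta^2N}\mathbb E_\mu|Y|$. The exponential absorbs $\|\hat\Psi\|_1$. This proves (23), and hence (22).

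*Step 3: integration over $w$.* The set $B$ depends on $w$, so we bound (22) by its sum over all of the at most $n^{Kd}$ sets with $|B|\le8d$. For fixed $A$, $t$ and $B$, Lemma 1(b) gives

$$\int_{\mathcal E}P\,\varphi^B(F_t-u)\,dw\le n^{K(|B|+2)}\|g\|_\infty^2.\tag{24}$$

To see this, bound the factors indexed by $\mathcal I$ by $\|g\|_\infty$. The components of $F_t^{\mathcal I}$ indexed by $B\cup\mathcal I$ are at most $n^K$ in absolute value on $\mathcal E$, and every other factor integrates to one. Since $\varepsilon^{-2}\le n^d$ and $\varepsilon^{-9d}e^{-N}\le1$, the lemma follows for primal $k$.

For a dual coordinate, interchange rows with columns and $y$ with $x=X-t_1D$. In Step 1 use $nC$ in place of $b$, and integrate by parts in $t_2$. The denominator is now $nC\cdot x$. It is independent of $A$ and $t_2$, and has absolute value at least $cn^2$ by Definition 1. Thus $R$ is independent of $A$, and we take $\tilde R=R$. Steps 2 and 3 are unchanged. □

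## 6. Nondegeneracy and Strict Complementarity

**Lemma 9.** *Uniformly over Borel sets $\mathcal W\subset\mathcal E$, the function $H_{\emptyset,\mathcal W}$ is $n^K$-Lipschitz on $\{|u|_\infty\le n^{-3}\}$. Moreover $H_{\mathcal I,\mathcal E}(0)\le n^K$ for $|\mathcal I|\le2$.*

*Proof.* Let $|u|_\infty\le n^{-3}$. By Lemma 8, on a coordinate segment of length $n^{-K}$ centered at $u$, the function $H$ is within 1 of its Taylor polynomial of degree $d-1$. Markov's inequality for the derivative of a polynomial gives

$$|\partial_kH(u)|\le n^K\Big(1+\sup_{|\tilde u-u|_\infty\le n^{-5}}H(\tilde u)\Big).\tag{25}$$

Lemma 1(b) gives $H_{\emptyset,\mathcal W}\le1$, and the first assertion follows.

For the second, (24) with $B=\emptyset$ gives $H\le n^K\varepsilon^{-2}$ everywhere. The same argument, with $g$ convolved with a uniform density, bounds the average of $H$ over any cube of side $2\sigma\le1$ by $n^K\sigma^{-2}$. Let $H_j$ be the supremum of $H$ over $|u|_\infty\le2jn^{-5}$. Use (25) to compare $H$ with this average, taking for $\sigma$ a sufficiently large fixed power of $1/n$. We obtain
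$$H_j\le n^K+\tfrac12H_{j+1}\qquad(0\le j<n).$$
Hence $H(0)\le2n^K+2^{-n}n^K\varepsilon^{-2}\le3n^K$. □

*Proof of Theorem 1.* First let $\varepsilon^{1/6}\le\gamma\le n^{-8}$. Let $\nu$ have density $\varphi$ and be independent of $A$ and $t$. Put $\mathcal W=\{w\in\mathcal E:\operatorname{gap}(w)\ge\gamma\}$. By Lemma 1(b),
$$H_{\emptyset,\mathcal W}(u)=\mathbb P\big(u+\nu\in F_t(\mathcal W)\big).$$

Let $u$ be independent of $A,t,\nu$ and uniform on $[-\sqrt\gamma,\sqrt\gamma]^q$. When (3) holds, every possible perturbation $u+\nu$ leaves both programs strictly feasible, and so lies in the range of $F_t$. By Lemma 2, the equation $F_t(w)=u+\nu$ has a solution of gap at least $\gamma$, except with probability $n^6\sqrt\gamma+e^{-cN}$. Such a solution satisfies $|F_{(1,1)}(w)|\le1$. By Lemma 4, and by Lemma 6 applied conditionally on $t,u,\nu$, it is likely that all solutions lie in $\mathcal E$. Thus
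$$\mathbb E_uH_{\emptyset,\mathcal W}(u)\ge1-n^6\sqrt\gamma-\exp(-n^c).$$
The Lipschitz bound of Lemma 9 now gives

$$\mathbb P\big(\nu\in F_t(\mathcal W)\big)\ge1-n^K\sqrt\gamma-\exp(-n^c).\tag{26}$$

Let $\mathcal B\subset\mathcal W$ be the set, depending on $A$, where $P_\emptyset=0$ or $\|M\|>1/\gamma$. Lemma 1(b), Lemma 1(c) and Lemma 9 give

$$\mathbb P\big(\nu\in F_t(\mathcal B)\big)=\mathbb E\int_{\mathcal B}P_\emptyset\,\varphi(F_t)\,dw\le\gamma\sum_{|\mathcal I|\le2}H_{\mathcal I,\mathcal E}(0)\le n^K\gamma.\tag{27}$$

Outside the exceptional events in (26) and (27), there is $w\in\mathcal W\setminus\mathcal B$ with
$$|F_t(w)|=|\nu|\le n^3\varepsilon\le n^{-K}\gamma^5.$$
Lemma 3 then gives the three conclusions with $\gamma/n^2$ in place of $\gamma$. They concern $A$ alone, so the auxiliary variables $t$ and $\nu$ play no further part.

Replacing $\gamma$ by $n^2\gamma$ only changes $K$. Above the range considered, the stated probability bound is vacuous for large $K$. Below it, use the result at the lower endpoint, where $n^K\varepsilon^{1/12}$ is absorbed by decreasing $c$. The last assertion of the theorem follows on letting $\gamma\downarrow0$. □

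One consequence concerns the ranks $r$ of $X$ and $s$ of $Z$. By Theorem 1 and [AHO97, Theorem 6], under Assumptions 1 and 2 the relations
$$r+s=n,\qquad r(r+1)/2\le m,\qquad s(s+1)/2\le N-m$$
hold with probability at least $1-\exp(-n^c)$ for large $n$. The generic rank bounds are therefore valid for random sign constraints as well.

## References

[AB15] D. Amelunxen and P. Bürgisser, *Intrinsic volumes of symmetric cones and applications in convex programming*, Math. Programming **149** (2015), 105–130.

[AHO97] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Programming **77** (1997), 111–128.

[BLR93] M. Blum, M. Luby, and R. Rubinfeld, *Self-testing/correcting with applications to numerical problems*, J. Comput. System Sci. **47** (1993), 549–595.

[DIL16] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. **26** (2016), 513–534.

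[DJS17] M. Dür, B. Jargalsaikhan, and G. Still, *Genericity results in linear conic programming—a tour d'horizon*, Math. Oper. Res. **42** (2017), 77–94.

[DL11] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc. **139** (2011), 2519–2527.

[DU21] L. Ding and M. Udell, *On the simplicity and conditioning of low rank semidefinite programs*, SIAM J. Optim. **31** (2021), 2614–2637.

[EH27] H. Esfandiari and M. Hajiaghayi, *Optimal rank and stability of random semidefinite programs*, arXiv:2612.48601.

[Hye41] D. H. Hyers, *On the stability of the linear functional equation*, Proc. Nat. Acad. Sci. USA **27** (1941), 222–224.

[Kom67] J. Komlós, *On the determinant of (0,1) matrices*, Studia Sci. Math. Hungar. **2** (1967), 7–21.

[Min62] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

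[OT18] S. Oymak and J. A. Tropp, *Universality laws for randomized dimension reduction, with applications*, Information and Inference **7** (2018), 337–446; arXiv:1511.09433.

[PT01] G. Pataki and L. Tunçel, *On the generic properties of convex optimization problems in conic form*, Math. Programming **89** (2001), 449–457.

[RV08] M. Rudelson and R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices*, Adv. Math. **218** (2008), 600–633.

[RV09] M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math. **62** (2009), 1707–1739.

[TL26] T. Tang and L.-H. Lim, *Semidefinite programming is almost always polynomial time*, arXiv:2612.27844.

[Vaa85] J. D. Vaaler, *Some extremal functions in Fourier analysis*, Bull. Amer. Math. Soc. **12** (1985), 183–216.

[Ver18] R. Vershynin, *High-dimensional probability*, Cambridge University Press, 2018.
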